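# Convergence of Recursive Least–Squares Temporal Difference Learning Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bradtke and Barto proved that Recursive Least–Squares TD (RLS TD) converges with probability 1 on ergodic and absorbing finite Markov chains with linearly independent feature vectors, provided that the denominator in its update never vanishes. We show that no checkable condition is equivalent to this proviso. For every rational discount factor in $(0,1]$ and every positive rational initial gain, there is a fixed finite chain, with a fixed start state, on which it is undecidable whether RLS TD converges with probability 1 in exact arithmetic. The input is only a set of rational, linearly independent feature vectors. The same holds for a lookup table when the input is the initial gain matrix. Both results follow from a construction that makes the denominator take the sign of an arbitrary integer polynomial in the chain's visit counts. For discount factors below 1 we also give two decision procedures: one determines whether the gain matrices are uniformly bounded, and the other decides the original proviso when there are at most three features.

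**Keywords:** Reinforcement learning, Temporal Difference Methods, Recursive Least–Squares, Undecidability, Hilbert's Tenth Problem

## 1. Introduction

Temporal difference (TD) algorithms (Sutton, 1988) estimate long–term reward from the observed transitions of a Markov chain. Bradtke and Barto (1996) gave two least–squares algorithms for this task. LS TD solves a linear system at each step, and RLS TD updates the inverse of a regularized version of that system. Their hypotheses for the convergence of LS TD can be checked by inspecting the chain and the features. For RLS TD they add Condition A.1, which requires the regularized matrix to be nonsingular at all times. One would like to complete their theorem by replacing this condition with an equivalent one that can also be checked.

We show that this is impossible. Given an integer polynomial $p$, we construct a prediction problem that meets all of their other hypotheses and on which RLS TD converges with probability 1 if and only if $p$ has no zero in the natural numbers. The chain depends on $p$ only through its degree and number of variables. Convergence in exact arithmetic is therefore undecidable even on one fixed chain with a fixed start state.

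We also locate the source of the difficulty. For discounted problems, one *can* decide whether the gain matrices stay uniformly bounded over all sample paths. The undecidability is confined to problems whose matrices come arbitrarily close to singularity, and it requires more than three features.

Sections 2 and 3 describe the prediction problem and the algorithm, and Section 4 reviews earlier results. Section 5 presents the construction, Section 6 gives the decision procedures, and Section 7 discusses the consequences for a user of RLS TD.

## 2. Markov Prediction Problems

A finite Markov chain with state set $X$ starts in a given state $x_1$ and produces states $x_t$ and rewards $r_t$. For a discount factor $\gamma\in(0,1]$, the value $V(x)$ is the expected discounted sum of rewards from $x$. Each state has a feature vector $\phi_x\in\mathbb R^m$, and $\phi_t$ abbreviates $\phi_{x_t}$. A prime denotes transposition, and $\mathbb N$ includes 0. A *path* is a finite state sequence of positive probability starting at $x_1$.

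We call a problem *standard* in either of two cases:

1. The chain is ergodic, $\gamma<1$, and the feature vectors of the states form a basis of $\mathbb R^m$.
2. The chain is absorbing, every state is accessible, absorbing states have zero features and yield no further reward, and the feature vectors of the other states form a basis of $\mathbb R^m$.

In both cases there is a unique $\theta^*$ with $V(x)=\phi_x'\theta^*$. An absorbing chain is restarted at $x_1$ after each absorption. We count the restart as a transition. It leaves the algorithm below unchanged, because it departs from a state with zero features.

## 3. The RLS TD Algorithm

RLS TD starts from a vector $\theta_0$ and a symmetric positive definite gain matrix $C_0$. Unless we say otherwise, $C_0^{-1}=\beta I$ with $\beta>0$. Writing $\omega_t=\phi_t-\gamma\phi_{t+1}$, it computes

$$
\delta_t=1+\omega_t'C_{t-1}\phi_t,\qquad
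C_t=C_{t-1}-\frac{C_{t-1}\phi_t\omega_t'C_{t-1}}{\delta_t},\qquad
\theta_t=\theta_{t-1}+\frac{r_t-\omega_t'\theta_{t-1}}{\delta_t}\,C_{t-1}\phi_t .
$$

All arithmetic is exact. If some $\delta_t=0$, the run *breaks down* and is counted as not converging. Put

$$
M_t=C_0^{-1}+\sum_{s=1}^t\phi_s\omega_s' .
$$

Before a breakdown we have $C_t=M_t^{-1}$, and whenever $\delta_t$ is computed,

$$
\delta_t=\det M_t/\det M_{t-1}. \tag{1}
$$

**Condition A.1:** $M_t$ is nonsingular at every time on every path.

*Table 1.* Notation used in the analysis of Condition A.1.

| Symbol | Meaning |
|---|---|
| $L$ | an upper bound on the Euclidean lengths of the feature vectors |
| $\Phi$ | the matrix with rows $\phi_x'$, for non–absorbing $x$ |
| $e_x$ | the coordinate vector of state $x$ |
| $[x,y]$ | the matrix $e_x(e_x-\gamma e_y)'$ |
| $\beta_\gamma$ | $(1-\sqrt{1-\gamma^2})/2$, which lies in $(0,1/2]$ |
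| $\rho$ | $\gamma/(2(1-\beta_\gamma))$, which lies in $(0,\gamma]$ |
| $A\succeq B$ | $A-B$ is symmetric positive semidefinite |
| $A\oplus B$ | the block diagonal matrix with blocks $A$ and $B$ |

We often use the fact that a real matrix with positive definite symmetric part has positive determinant.

## 4. Previous Convergence and Undecidability Results

Bradtke and Barto (1996, Theorems 1 and 2 and Section 5.4) show that, on a standard problem satisfying Condition A.1, RLS TD converges to $\theta^*$ with probability 1. Conversely, a path that violates the condition has positive probability. Hence, on standard problems, *Condition A.1 is equivalent to convergence with probability 1*.

Later analyses either retain the condition or avoid it. Xu, He and Hu (2002) assume an analogous condition for RLS TD with eligibility traces. Nedić and Bertsekas (2003) prove convergence of the non–recursive algorithm, for which early singularities are harmless. Tagorti and Scherrer (2014) prove invertibility with high probability after an initial period. Brellmann et al. (2023) note that regularization need not give invertibility. The pathwise algorithm of Lazaric, Ghavamzadeh and Munos (2012) sets the last feature vector to zero, and its regularized matrix is always invertible (see Dong, Wang & Cui, 2026, Appendix B). We know of no earlier study of whether Condition A.1 can be decided.

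Our source of undecidability is the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1993). It provides an integer polynomial $p^*(j,n_1,\dots,n_k)$ such that $p^*(j,\cdot)$ has a zero in $\mathbb N^k$ exactly when the $j$-th Turing machine halts. Valiant (1979) showed how to write polynomials as determinants. Undecidability results for matrices with freely chosen entries were derived from Hilbert's tenth problem by Buss, Frandsen and Shallit (1999) and by Bell et al. (2008).

Those results do not apply directly, because the entries of $M_t$ cannot be chosen freely. On a standard ergodic problem,

$$
M_t=\Phi'\Big(\beta(\Phi\Phi')^{-1}+\sum_{s\le t}[x_s,x_{s+1}]\Big)\Phi .
$$

Up to congruence, the features contribute only one symmetric positive definite matrix. Everything else, including all of the asymmetry, is dictated by the path. Our task is to encode a polynomial within this restriction without creating any unintended singularity.

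## 5. A Diophantine Approach to Condition A.1

### 5.1. *Four Algebraic Lemmas*

The lemmas of this section are proved in Appendix A. The first is an elementary telescoping identity, of the kind used by Dong, Wang and Cui (2026).

**LEMMA 1** *For any path and any $w\in\mathbb R^m$, with $f_s=\phi_s'w$,*

$$
w'M_tw=\beta\|w\|^2+\beta_\gamma\,(f_1^2-f_{t+1}^2)+(1-\beta_\gamma)\sum_{s=1}^t(f_s-\rho f_{s+1})^2 .
$$

*Consequently, Condition A.1 holds whenever $\beta\ge\beta_\gamma L^2$.*

There is thus nothing to decide unless $\beta<\beta_\gamma L^2$. Our theorems cover all rational parameters in that range.

The second lemma is a version of Valiant's construction in which the variables occur only on the diagonal.

**LEMMA 2** *For $k,d\ge1$ there are an integer $q$, an index set $U$ divided into $k$ classes of size $q$, a 0–1 matrix $J$, and a 0–1 vector $v$ with the following property. Let $D(y)$ be diagonal with entry $y_i$ on class $i$. If $P(y_1,\dots,y_k)$ has degree less than $d$ in each variable, then there is a vector $u$, whose nonzero entries are coefficients of $P$, such that for all positive $y_1,\dots,y_k$,*

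$$
\det\begin{bmatrix}0&-u'\\ v&D(y)-J\end{bmatrix}=P(y)\prod_{i=1}^k y_i^{\,q-d}.
$$

The third lemma overcomes the symmetry restriction. A fixed supply of asymmetry in one block can be turned into any desired asymmetry in a Schur complement, much as gyrators are used in electrical network synthesis (Tellegen, 1948). We need to do this while making one diagonal entry exactly zero and keeping a prescribed lower bound on the symmetric matrix that is added.

**LEMMA 3** *Let $H$ be a rational square matrix indexed by a disjoint union $S\cup O$, with first index $0\in S$. Let $b,Q_0>0$, and let $E=\mathrm{diag}(0,1,\dots,1)$ be indexed by $S$. Suppose that (1) $H_{00}<-b$; and (2) $H_{OO}-H_{OO}'$ has rank at least $6|S|$. Then there is an integer $Q>0$ with the following property. From any rational $S\times S$ matrix $T$ with entries in $[-1,1]$ and $T_{00}=0$, one can compute a rational symmetric matrix*

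$$
B\succeq\mathrm{diag}(b,Q_0,\dots,Q_0)
$$

*such that $\det (B+H)_{OO}>0$ and the Schur complement of $(B+H)_{OO}$ in $B+H$ is $T+QE$.*

The last lemma supplies rational feature vectors of the correct dimension.

**LEMMA 4** *From a rational symmetric positive definite matrix $K$ of order $m_0$ and a rational $\eta>0$, one can compute an invertible rational matrix $F$ of order $4m_0$ with $FF'=K\oplus\Delta$, where $\Delta$ is diagonal with entries in $(0,\eta]$.*

### 5.2. *The Counting Chain*

Figure 1 shows the chain, which has parameters $k$, $q$ and $\ell$.

```
 ring 1    ring 2          ring k
  ( )       ( )             ( )
  h_1 ----> h_2 --> ... --> h_k --> o_ℓ --> ... --> o_1 --> z --> tail --> exit
```

*Figure 1.* The counting chain. The start state is $h_1$.

Ring $i$ is a directed cycle with positions $0,\dots,2q-1$, and its hub $h_i$ is at position 0. From a hub the chain begins a lap of the ring or moves to the right, each with probability $1/2$. After the hubs comes a deterministic *ramp* $o_\ell,\dots,o_1$, which ends at $z=o_0$. These make up $m_0=2kq+\ell+1$ states.

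The *tail* is a deterministic sequence of $3m_0$ further states. Its last state loops or exits, each with probability $1/2$. In the ergodic version the exit leads to $h_1$. In the absorbing version it leads to an absorbing state.

Let $\tau$ be the first time at which $x_{\tau+1}=z$, and let $n_i$ be the number of laps of ring $i$ made by then. Every $n\in\mathbb N^k$ occurs, with probability $2^{-(k+n_1+\dots+n_k)}$.

### 5.3. *Undecidability of Convergence*

Theorem 1 says that the denominator at time $\tau$ can evaluate the sign of any polynomial in the lap counts. Theorem 2 draws the consequences. We include a tolerance $\epsilon$ because an implementation would test for a small denominator rather than a zero one.

**THEOREM 1 (UNIVERSALITY OF THE RLS TD DENOMINATOR)** *Let $\gamma\in(0,1]$ and $\beta,L>0$ be rational, with $\beta<\beta_\gamma L^2$. There is $\epsilon_0\in(0,1)$ such that, for all $k,d\ge1$, some counting chain has the following property in both of its versions. Fix a rational $\epsilon\in[0,\epsilon_0)$. From any integer polynomial $p(n_1,\dots,n_k)$ of degree less than $d$ in each variable, one can compute rational feature vectors such that:*

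1. *the feature vectors of the non–absorbing states form a basis of $\mathbb R^m$ and have length at most $L$;*
2. *on every path and for every $t\ne\tau$, $M_t$ is nonsingular, and $|\delta_t|\ge\epsilon_0$ if $\delta_t$ is computed;*
3. *$\delta_\tau-\epsilon$ has the same sign, positive, zero or negative, as $p(n_1,\dots,n_k)$.*

**THEOREM 2 (UNDECIDABILITY OF CONVERGENCE FOR RLS TD)** *Let $\gamma,\beta,L,\epsilon_0$ be as in Theorem 1. There is a fixed absorbing chain, and if $\gamma<1$ also a fixed ergodic chain, each with a fixed start state, on which the following problems are undecidable for any choice of rewards on transitions from non–absorbing states and any $\theta_0$:*

1. *Given rational feature vectors of length at most $L$ that make the problem standard, does RLS TD with $C_0^{-1}=\beta I$ converge to $\theta^*$ with probability 1?*
2. *Given a rational symmetric positive definite $C_0$, does RLS TD with the lookup table $\Phi=I$ converge to $\theta^*$ with probability 1?*
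3. *For a fixed rational $\epsilon\in(0,\epsilon_0)$, and input as in (1), is $|\delta_t|>\epsilon$ for all $t$ with probability 1?*

*In each case the inputs with answer "yes" are not even recursively enumerable.*

Since $L$ can be taken large, Theorem 2 applies to every rational $\beta>0$. Its last sentence implies that any sufficient condition for convergence with mechanically checkable certificates misses some convergent problem.

As an illustration of Theorem 1, take $\epsilon=0$ and $p=n_1^2-61(n_2+1)^2-1$. The least solution of this Pell equation has $n_1=1766319049$. RLS TD then survives its first billion steps on every path, yet does not converge with probability 1.

**Proof of Theorem 1:** Dividing the features by $L$ and $\beta$ by $L^2$ changes no denominator, so we assume $L=1$.

*Constants.* For $0<\alpha<\rho$, put

$$
\mu=\frac{\alpha(\gamma-\alpha)}{1-\alpha^2},\qquad \kappa=\max\{\alpha^2\beta_\gamma,\ \beta_\gamma-\tfrac14\}.
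$$

If $\gamma<1$, then $\rho<1$, and the relations $\gamma=2(1-\beta_\gamma)\rho$ and $(1-\beta_\gamma)\rho^2=\beta_\gamma$ show that $\mu\to\beta_\gamma$ as $\alpha\uparrow\rho$. If $\gamma=1$, then $\mu=\alpha/(1+\alpha)$, which exceeds $\alpha^2/2$ and tends to $\beta_\gamma=1/2$. In either case we can fix rational $\alpha$ and $b$ with

$$
\max\{\beta,\kappa\}<b<\mu .
$$

Fix an integer $Q_0$ so large that

$$
\beta\Big(\frac1b+\frac2{Q_0}\Big)\le1,\qquad c:=\beta\Big(1-\frac\kappa b-\frac2{Q_0}\Big)>0, \tag{2}
$$

and put $\epsilon_0=c/(c+2)$. Take $q$ from Lemma 2. Choose an even $\ell\ge6(2kq+1)$ with $\mu(1-\alpha^{2\ell})>b$. This determines the chain.

*Coordinates.* For now, matrices are indexed by the $m_0$ states preceding the tail. Let $G_i$ be the sum of $[x,y]$ over the transitions of ring $i$. Let $\Lambda$ be the sum of $[x,y]$ over the direct path from $h_1$ to $z$, with the last term $[o_1,z]$ multiplied by $1/(1-\epsilon)$.

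Let $\Psi$ be the matrix with the following columns, where $x^-$ denotes the predecessor of $x$ on its ring:

- index $0$: the vector $g=\sum_{j=0}^{\ell}\alpha^je_{o_j}$;
- indices $U$: the vectors $e_x$, for $x$ at an odd ring position;
- indices $W$: the vectors $e_{x^-}+\gamma e_x$, for the same states $x$;
- indices $O$: the vectors $e_{o_1},\dots,e_{o_\ell}$.

These columns form a basis. We identify the $q$ indices of $U$ on ring $i$ with class $i$ of Lemma 2. Put $S=\{0\}\cup U\cup W$ and $H=\Psi'\Lambda\Psi$.

The transitions out of hubs contribute nothing to $H_{00}=g'\Lambda g$. Before weighting, the transition from $o_j$ contributes $\alpha^{2j-1}(\alpha-\gamma)<0$. Since $1/(1-\epsilon)\ge1$,

$$
H_{00}\le-\mu(1-\alpha^{2\ell})<-b .
$$

The matrix $H_{OO}-H_{OO}'$ is skew–symmetric and tridiagonal, of even order $\ell$, with entries $\pm\gamma$ next to the diagonal. Its rank is therefore $\ell\ge6|S|$. Thus Lemma 3 applies and provides an integer $Q$ that does not depend on $p$.

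Next consider the rings. The matrix $\Psi'G_i\Psi$ vanishes in the rows and columns indexed by $\{0\}\cup O$. If $x$ is at an odd position of ring $i$, then

$$
G_ie_x=e_x-\gamma e_{x^-}.
$$

This vector has inner product 1 with $e_x$. It is orthogonal to the other $U$–columns and to every $W$–column. Hence, on $U\cup W$,

$$
\sum_i n_i\Psi'G_i\Psi=\begin{bmatrix}D(n)&*\\0&\Gamma(n)\end{bmatrix}. \tag{3}
$$

By the Cauchy–Schwarz inequality, $f'G_if\ge0$ for all $f$. So $\Gamma(n)$ has positive semidefinite symmetric part.

*Features.* Put $P(y)=\sigma\,p(y_1-Q,\dots,y_k-Q)$, where the rational $\sigma>0$ is small enough that all coefficients of $P$ lie in $[-1,1]$. Take $u$ from Lemma 2, and in the order $0,U,W$ define

$$
T=\begin{bmatrix}0&-u'&0\\ v&-J&0\\0&0&0\end{bmatrix}.
$$

Obtain $B$ from Lemma 3. Obtain $F$ and $\Delta$ from Lemma 4, with $K=\beta B^{-1}$ and $\eta=\beta/Q_0$. The additional $3m_0$ indices correspond to the tail. Define

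$$
\Phi=(\Psi\oplus I)F,\qquad \tilde B=B\oplus\beta\Delta^{-1}.
$$

Then $\Phi$ is rational and invertible, and

$$
FF'=\beta\tilde B^{-1},\qquad F'\tilde BF=\beta I,\qquad \tilde B\succeq\mathrm{diag}(b,Q_0,\dots,Q_0). \tag{4}
$$

Extend $g$ by zero on the tail. Row $x$ of $\Psi\oplus I$ has first entry $g_x$, and the squares of its other entries sum to at most 2. Therefore

$$
\|\phi_x\|^2\le\beta\Big(\frac{g_x^2}{b}+\frac2{Q_0}\Big). \tag{5}
$$

Together with (2), this proves assertion 1.

*Times other than $\tau$.* Let $\|w\|=1$ and $t\neq\tau$. If $x_{t+1}\ne z$, then (5) gives $f_{t+1}^2\le\beta(\alpha^2/b+2/Q_0)$. Lemma 1 then gives $w'M_tw\ge c$.

If $x_{t+1}=z$, then $t>\tau$, so the sum in Lemma 1 includes the term $s=\tau+1$. In that term $f_{\tau+1}=f_{t+1}$, and $x_{\tau+2}$ is in the tail. We use $1-\beta_\gamma\ge\frac12$ and $(f-\rho\tilde f)^2\ge\frac12f^2-\tilde f^2$ to obtain

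$$
w'M_tw\ \ge\ \beta-(\beta_\gamma-\tfrac14)f_{t+1}^2-\tfrac12f_{\tau+2}^2
\ \ge\ \beta-\kappa\beta\Big(\frac1b+\frac2{Q_0}\Big)-\frac\beta{Q_0}\ \ge\ c,
$$

where the last step uses $\kappa\le\frac12$.

Thus $\det M_t>0$ and $\|M_t^{-1}\|\le1/c$ for every $t\ne\tau$. If $\delta_t$ is computed, then (1) gives

$$
|1/\delta_t|=|1-\omega_t'M_t^{-1}\phi_t|\le1+2/c .
$$

This proves assertion 2.

*The time $\tau$.* No breakdown occurs before $\tau$. Put $\hat M=M_{\tau-1}+\phi_\tau\omega_\tau'/(1-\epsilon)$. The determinant formula for a rank–one update gives

$$
\det\hat M=\frac{\det M_{\tau-1}}{1-\epsilon}\,(\delta_\tau-\epsilon),
$$

so $\det\hat M$ has the sign of $\delta_\tau-\epsilon$. On the other hand, (4) gives

$$
\hat M=F'\Big[\Big(B+H+\sum_in_i\Psi'G_i\Psi\Big)\oplus\beta\Delta^{-1}\Big]F .
$$

We eliminate the block indexed by $O$, which the rings do not affect. By Lemma 3 and (3), $\det\hat M$ is a positive multiple of

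$$
\det\begin{bmatrix}0&-u'&0\\ v&QI+D(n)-J&*\\0&0&QI+\Gamma(n)\end{bmatrix}
=\sigma\,p(n)\,\det\big(QI+\Gamma(n)\big)\prod_i(Q+n_i)^{q-d}.
$$

The equality is Lemma 2 with $y_i=Q+n_i$. Every factor other than $p(n)$ is positive, which proves assertion 3. ■

**Proof of Theorem 2:** Apply Theorem 1 to the polynomials $p_j=p^*(j,\cdot)^2$. The same $k$ and $d$, and hence the same chain, serve for all $j$.

Take $\epsilon=0$ and call the resulting feature matrices $\Phi_j$. Every $n\in\mathbb N^k$ has positive probability, so Condition A.1 holds for $\Phi_j$ exactly when $p_j$ has no zero. By Section 4, RLS TD converges with probability 1 exactly when machine $j$ does not halt. This reduces non–halting to problem 1.

For problem 2, use the lookup table with $C_0=\Phi_j\Phi_j'/\beta$. If $M_t^{\rm tab}$ denotes the resulting matrix, then $\Phi_j'M_t^{\rm tab}\Phi_j=M_t$. The two runs therefore break down on the same paths.

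For problem 3, apply Theorem 1 with the given $\epsilon$. Then $|\delta_t|>\epsilon$ for $t\ne\tau$. Also $\delta_\tau\ge\epsilon$, with equality exactly when $p_j(n)=0$.

In each case the answer is "yes" exactly when machine $j$ does not halt, and the set of such $j$ is not recursively enumerable. ■

## 6. Conditions That Can Be Checked

In this section $\gamma<1$. The chain is any finite chain with a given start state, specified by its transitions of positive probability. The features need not be independent. We consider the following strengthening of Condition A.1.

**Condition U:** The matrices $M_t^{-1}$ exist and are bounded uniformly over all paths and times.

Let $N(x,y)$ count the transitions from $x$ to $y$ on a path, and put $N(x)=\sum_yN(x,y)$. The matrix $M_t$ depends only on these counts, so we write it as $M(N)$. From $2f_sf_{s+1}\le f_s^2+f_{s+1}^2$ we obtain, for every unit vector $w$,

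$$
w'M(N)w\ \ge\ (1-\gamma)\sum_xN(x)(\phi_x'w)^2-L^2. \tag{6}
$$

Let $\mathcal C$ be the set of count vectors of paths. Paths form a regular language, so $\mathcal C$ is effectively *semilinear* (Parikh, 1966). That is, it can be written as a finite union of sets $\{N_0+\sum_ij_iN_i: j_i\in\mathbb N\}$. Sets defined from semilinear sets by addition, order, Boolean operations and quantifiers are again effectively semilinear, and sentences of this kind are decidable (Ginsburg & Spanier, 1966).

A *profile* $(Y,\nu)$ consists of a set $Y\subseteq X$ and natural numbers $\nu(x,y)$ for $x\notin Y$, $y\in X$. Define

$$
\mathcal C(Y,\nu,K)=\{N\in\mathcal C:\ N(x,y)=\nu(x,y)\text{ for }x\notin Y,\ \ N(x)\ge K\text{ for }x\in Y\}.
$$

The profile is *persistent* if this set is nonempty for every $K$. Persistence is decidable by the facts just cited.

Let $\mathcal S_Y$ be the span of $\{\phi_x:x\in Y\}$. The *reduced matrix* of the profile is the compression to $\mathcal S_Y^\perp$ of

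$$
\beta I+\sum_{x\notin Y}\sum_y\nu(x,y)\,\phi_x(\phi_x-\gamma\phi_y)' .
$$

It counts as nonsingular if $\mathcal S_Y^\perp=\{0\}$. The following lemma, proved in Appendix A, shows that it governs paths that visit every state of $Y$ many times.

**LEMMA 5** *(1) If the reduced matrix of $(Y,\nu)$ is nonsingular, then there is a $K$, computable when the data are rational, such that $M(N)^{-1}$ exists and is bounded on $\mathcal C(Y,\nu,K)$. (2) If it is singular and the profile is persistent, then Condition U fails.*

**THEOREM 3 (DECIDABILITY OF UNIFORM BOUNDEDNESS)** *There is an algorithm that decides Condition U, given a finite chain, a start state, rational features, and rational $\gamma\in(0,1)$ and $\beta>0$. When everything except $\beta$ is fixed, Condition U holds for all but countably many real $\beta>0$.*

**THEOREM 4 (DECIDABILITY FOR AT MOST THREE FEATURES)** *For inputs as in Theorem 3 with $m\le3$, Condition A.1 is decidable.*

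Theorem 3 contrasts with the case of products of arbitrary matrices, whose boundedness is undecidable (Blondel & Tsitsiklis, 2000).

**Proof of Theorem 3:** Enumerate the profiles with nonsingular reduced matrix, and let $\mathcal C_1,\mathcal C_2,\dots$ be the sets supplied for them by Lemma 5(1). Run two searches in parallel:

- (a) search for a persistent profile with singular reduced matrix;
- (b) search for $j$ such that $\mathcal C=\mathcal C_1\cup\dots\cup\mathcal C_j$.

Each candidate can be tested. By Lemma 5, success in (a) refutes Condition U, and success in (b) establishes it.

Suppose that (b) never succeeds, and choose $N_j\in\mathcal C$ outside the first $j$ sets. Pass to a subsequence on which each coordinate is constant or tends to infinity. Let $Y$ consist of the states with $N_j(x)\to\infty$, and let $\nu$ record the constant counts out of the other states. This profile is persistent. If its reduced matrix were nonsingular, its set would appear in our list and contain all late terms of the subsequence, a contradiction. Hence (a) succeeds, and the algorithm always terminates.

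The same dichotomy holds for real $\beta$. Thus Condition U fails only if $-\beta$ is an eigenvalue of one of countably many matrices that do not depend on $\beta$. ■

**Proof of Theorem 4:** By (6), we can compute a $K\ge 1$ such that $M(N)$ is nonsingular whenever the features of the states with $N(x)\ge K$ span $\mathbb R^m$. Every other $N\in\mathcal C$ lies in one of finitely many sets $\mathcal C(Y,\nu,K)$ for which $\dim\mathcal S_Y\le2$ and all entries of $\nu$ are less than $K$.

On such a set, $M(N)$ is a constant matrix plus a matrix that is linear in $N$ and has range in $\mathcal S_Y$. In a basis adapted to $\mathcal S_Y$, at most two rows vary. So $\det M(N)$ is a rational polynomial of degree at most 2 in $N$.

Substituting a semilinear description of each set gives finitely many separate equations of degree at most 2 in natural–number unknowns. Condition A.1 fails exactly when one of them is solvable. Grunewald and Segal (2004) give an algorithm that decides whether a single such equation has a solution. ■

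## 7. Choosing an Initial Gain

Theorem 2 concerns verifying a given initial gain. Finding a safe one is easy. One can take $\beta\ge\beta_\gamma L^2$, by Lemma 1, or draw $\beta$ from a continuous distribution when $\gamma<1$, by Theorem 3.

For rational data there is also an arithmetic choice. Let $j$ be a common denominator of the entries of all the matrices $\phi_x(\phi_x-\gamma\phi_y)'$. Any rational $\beta$ with $j\beta\notin\mathbb Z$ is safe, because rational eigenvalues of integer matrices are integers.

Our breakdowns are therefore sensitive to perturbation, as any exact breakdown on a finite chain must be. They can also be very rare. For $\epsilon=0$ their probability is exactly

$$
\sum_{n:\,p(n)=0}2^{-(k+n_1+\dots+n_k)} .
$$

The results limit what a convergence theorem for RLS TD can say. They do not suggest that the algorithm often fails in practice. They do show that testing cannot settle the question: no computable function of the features bounds the time of the earliest possible breakdown, since such a bound would decide problem 1 of Theorem 2.

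## 8. Conclusion

On standard problems LS TD always converges, whereas convergence of its recursive form is undecidable. This holds on a fixed chain with a fixed start state, for all rational $\gamma$, $\beta$ and $L$ for which a breakdown is possible at all. For discounted problems, Condition U is a decidable substitute for Condition A.1 that excludes only countably many values of $\beta$, but no decidable substitute is exact.

Our chain is large and specially built, and we have not found the smallest number of features that gives undecidability. Theorem 4 shows that it is at least four when $\gamma<1$. We also leave open the cases of eligibility traces and of chains in which every transition has positive probability.

## Appendix A

### Proofs of Lemmas

**Proof of Lemma 1:** Since $4\beta_\gamma(1-\beta_\gamma)=\gamma^2$, we have $2(1-\beta_\gamma)\rho=\gamma$ and $(1-\beta_\gamma)\rho^2=\beta_\gamma$. Hence

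$$
f_s^2-\gamma f_sf_{s+1}=(1-\beta_\gamma)(f_s-\rho f_{s+1})^2+\beta_\gamma(f_s^2-f_{s+1}^2).
$$

Summing over $s$ gives the identity.

Suppose $\beta\ge\beta_\gamma L^2$ and $M_tw=0$. Since $\beta\|w\|^2\ge\beta_\gamma f_{t+1}^2$, the identity forces $f_1=0$ and $f_s=\rho f_{s+1}$ for all $s$. Then $f_{t+1}=0$, and the identity gives $w=0$. ■

**Proof of Lemma 2:** For each $a\in\{1,\dots,d\}^k$, form an ordered block containing $a_i$ indices of class $i$. Let $U$ be the disjoint union of the blocks. By symmetry, all classes have the same size $q$.

Let $J$ be block diagonal, with ones on the superdiagonal of each block. Within block $a$, let $v$ equal 1 at the last index, and let $u$ equal the coefficient of $\prod_iy_i^{d-a_i}$ in $P$ at the first index. All other entries are zero.

In block $a$, the top right entry of $(D(y)-J)^{-1}$ is $\prod_iy_i^{-a_i}$. Therefore

$$
u'(D(y)-J)^{-1}v=P(y)\prod_iy_i^{-d}.
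$$

The required determinant is this quantity times $\det(D(y)-J)=\prod_iy_i^q$. ■

**Proof of Lemma 3:** Put $\eta=(-H_{00}-b)/3>0$. Choose an integer $Q_1>Q_0$ so large that $A=Q_1I+H_{OO}$ has positive definite symmetric part and

$$
|H_{0O}A^{-1}H_{O0}|<\eta .
$$

The skew–symmetric matrix

$$
\Omega=A^{-1}-(A^{-1})'=A^{-1}(A'-A)(A^{-1})'
$$

has rank at least $6|S|$. The rational subspace

$$
\mathcal V=\{f:\ H_{SO}A^{-1}f=0,\ \ f'A^{-1}H_{OS}=0\}
$$

has codimension at most $2|S|$. Restricting a bilinear form to a subspace lowers its rank by at most twice the codimension, so $\Omega$ has rank at least $2|S|$ on $\mathcal V$. The normal form for alternating forms over $\mathbb Q$ now gives rational $O\times S$ matrices $E_1,E_2$, with columns in $\mathcal V$, such that

$$
E_1'\Omega E_1=E_2'\Omega E_2=0,\qquad E_1'\Omega E_2=I .
$$

Let $e$ be the first column of $E_1$. Fix a rational $\xi>0$ with $\xi^2\|e\|^2<\eta(Q_1-Q_0)$. None of these choices depends on $T$.

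Given $T$, put $Z=H_{SS}-H_{SO}A^{-1}H_{OS}-T$. Let $Z_+$ be the strictly upper triangular part of $Z-Z'$, and put

$$
\Xi=\xi E_1+\xi^{-1}E_2Z_+ .
$$

Then $\Xi'\Omega\Xi=Z_+-Z_+'=Z-Z'$, which says that $\Xi'A^{-1}\Xi-Z$ is symmetric. Define the symmetric matrix

$$
B=\begin{bmatrix}QE-Z+\Xi'A^{-1}\Xi&\Xi'\\ \Xi&Q_1I\end{bmatrix}.
$$

We have $(B+H)_{OO}=A$, whose determinant is positive. Its Schur complement in $B+H$ is

$$
QE-Z+\Xi'A^{-1}\Xi+H_{SS}-(\Xi'+H_{SO})A^{-1}(\Xi+H_{OS})=T+QE,
$$

because the columns of $\Xi$ lie in $\mathcal V$ and the cross terms vanish.

It remains to choose $Q$. The first column of $Z_+$ is zero, so the first column of $\Xi$ is $\xi e$. Since $T_{00}=0$ and $e'A^{-1}e\ge0$,

$$
B_{00}=-H_{00}+H_{0O}A^{-1}H_{O0}+\xi^2e'A^{-1}e\ \ge\ b+2\eta .
$$

The principal submatrix of $B-\mathrm{diag}(b,Q_0,\dots,Q_0)$ on $\{0\}\cup O$ is

$$
\begin{bmatrix}B_{00}-b&\xi e'\\ \xi e&(Q_1-Q_0)I\end{bmatrix}.
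$$

It is positive definite by the choice of $\xi$, and it depends on neither $T$ nor $Q$. Its Schur complement in $B-\mathrm{diag}(b,Q_0,\dots,Q_0)$ is $QI$ plus a matrix that is independent of $Q$ and bounded over all admissible $T$. One sufficiently large integer $Q$ therefore works for every $T$.

With these constants fixed, the entries of $B$ are polynomials with rational coefficients in the entries of $T$, so they are computable. ■

**Proof of Lemma 4:** Symmetric Gaussian elimination gives $K=ADA'$, with $A$ rational and invertible and $D$ diagonal with positive rational entries $d_j$. By Lagrange's theorem, each $d_j$ is a sum of four rational squares, which can be found by search. Let $A_j$ be the matrix of multiplication by the quaternion with these four coordinates. Then $A_jA_j'=d_jI_4$.

Permuting the rows of $\bigoplus_jA_j$ gives a rational square matrix $F_0$ with $F_0F_0'=D\oplus D\oplus D\oplus D$. Take $F=(A\oplus\xi I)F_0$, with $\xi>0$ rational and $\xi^2\max_jd_j\le\eta$. ■

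**Proof of Lemma 5:** Let $N\in\mathcal C(Y,\nu,K)$. Relative to the orthogonal decomposition of $\mathbb R^m$ into $\mathcal S_Y^\perp$ and $\mathcal S_Y$, write

$$
M(N)=\begin{bmatrix}\bar M&M_{12}\\ M_{21}&M_{22}\end{bmatrix},
$$

where $\bar M$ is the reduced matrix. If $\mathcal S_Y=\{0\}$, then $M(N)=\bar M$ and both assertions are immediate. Assume otherwise.

Let $|\nu|$ be the sum of the entries of $\nu$. A transition with both ends in $Y$ contributes only to $M_{22}$. Exactly $|\nu|$ transitions start outside $Y$, and at most $|\nu|+1$ end outside $Y$. Hence

$$
\|M_{12}\|,\ \|M_{21}\|\le2L^2(2|\nu|+1).
$$

Let $c_Y>0$ be the least eigenvalue of $\sum_{x\in Y}\phi_x\phi_x'$ on $\mathcal S_Y$. By (6), whenever the denominator below is positive,

$$
\|M_{22}^{-1}\|\le\frac1{(1-\gamma)c_YK-L^2}.
$$

So $\|M_{12}M_{22}^{-1}M_{21}\|$ has an explicit upper bound that tends to zero as $K\to\infty$.

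If $\bar M$ is nonsingular, choose $K$ to make this bound at most half the least singular value of $\bar M$. (If $\bar M$ is empty, positivity of the denominator suffices.) The block inversion formula then bounds $M(N)^{-1}$ on $\mathcal C(Y,\nu,K)$. For rational data all the constants can be taken algebraic, so $K$ is computable.

If $\bar Mw=0$ with $\|w\|=1$, then $M(N)$ maps $(w,-M_{22}^{-1}M_{21}w)$ to $(-M_{12}M_{22}^{-1}M_{21}w,\,0)$. The first vector has length at least 1, and the second tends to zero as $K\to\infty$. For a persistent profile, Condition U therefore fails. ■
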